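\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,geometry}
\usepackage[round]{natbib}

\newcommand\Sn{\mathfrak{S}_{n}}
\newcommand\n{\llbracket n\rrbracket}
\newcommand\set[1]{\llbracket #1\rrbracket}
\newcommand\E{\mathbb{E}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}
\newcommand\po[1]{\Vert #1\Vert_{\mathrm{po}}}
\newcommand\Rone{\mathcal{R}_{\mathrm{one}}}
\newcommand\Rall{\mathcal{R}_{\mathrm{all}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Estimating a Whole Ranking Model from Incomplete Rankings:\\ the Trade-off between Length and Sample Size}
\author{Claude}
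\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many applications, rankings are observed only on subsets of a catalog of $n$ items. The distribution $p$ of the underlying full rankings is then not identifiable, and its estimation is usually held to require a structural assumption. We determine how well $p$ can be estimated without one, when the error is the largest difference between the true and the estimated probability of a partial order. Suppose that $N$ independent rankings are observed, each on at most $\rho n$ items chosen before the ranking is drawn, where $n$ is large and $n^2\le N\le\exp(n^{1/15})$. The minimax error over all estimators and all observation designs, adaptive ones included, is then
\[
\varepsilon=\Big(\frac{n^2}{N}\Big)^{\beta},\qquad \beta=\frac12\min\Big\{1,\frac{\rho^2}{1-\rho^2}\Big\},
\]
up to a factor of order $\log^2(e/\varepsilon)$. Uniformly random subsets attain this rate. In this range, rankings of a fraction $1/\sqrt2$ of the items are as good as full rankings up to a constant factor, and no smaller fraction is.

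When items are observed independently with a known probability $\rho$, the probability of any one partial order can be estimated at the rate $N^{-\beta}$, whatever $n$ is. For fixed $\rho$, all frequent full rankings can then be recovered in polynomial time. The upper bounds rest on a sharp inequality for independence polynomials, valid for every graph on one lobe of Bernoulli's lemniscate.
\end{abstract}

\section{Introduction}

Voters, customers and judges seldom rank all the alternatives available to them. The standard model for such data assumes that each individual holds a full ranking of the items $\n=\{1,\dots,n\}$, drawn from a distribution $p$ on the symmetric group $\Sn$, and reveals only its restriction to some subset. The distribution $p$ is called the \emph{ranking model}. The basic problem is to learn about $p$ from these incomplete rankings.

\citet{SCJ16} introduced a multiresolution analysis (MRA) that describes exactly which linear functionals of $p$ are identifiable. If the observed subsets have at most $k$ items, the identifiable part has dimension at most $\sum_{j\le k}\binom nj d_j$, where $d_j$ is the number of derangements of $j$ items. This is a vanishing fraction of $n!$ as soon as $n-k\to\infty$. They conclude that recovering $p$ itself calls for a structural assumption, and they leave the choice of this assumption open.

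A dimension count does not use the fact that $p$ is nonnegative. Nor does it distinguish the functionals that matter in practice from the others. Typical questions are how often a given full ranking occurs, how often an item is chosen from a given menu, or how often a given list comes on top. Each of these quantities is the probability that the ranking extends a given partial order. We therefore ask how long and how numerous incomplete rankings must be in order to estimate the probabilities of \emph{all} partial orders, with no assumption on $p$.

\subsection{Our contributions}

\begin{enumerate}
\item We determine the minimax risk up to logarithmic factors, for large $n$, every length $k$ and sample sizes up to $\exp(n^{1/15})$ (Theorem~\ref{th:main}). The upper bound uses uniformly random subsets. The lower bound holds for every observation design, even an adaptive one.
\item When items are observed independently with a known probability, we give an explicit estimator whose error depends neither on $n$ nor on the partial order (Theorem~\ref{th:free}). When this probability is fixed, the frequent full rankings can be recovered in polynomial time. Arbitrary partial orders can then also be handled in polynomial time, with an arbitrarily small loss in the exponent.
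\item We find the exact set of complex numbers at which the normalized independence polynomials of all graphs are bounded by one (Theorem~\ref{th:lobe}). This inequality is the reason why an arbitrary system of overlapping comparisons is no harder to estimate than a system of disjoint ones.
\end{enumerate}

\subsection{Related work}

\citet{SCJ15} bound the error of the MRA estimator on the observable marginals. Guarantees for the whole model are known under parametric assumptions \citep{HOX14,FKS21} and, in various observation models, under sparsity assumptions \citep{JS11,DOS18,MW22}. Without such assumptions, \citet{CGKPT24} show that menus of size about $\sqrt n$ approximately determine the choice probabilities on all menus. Their reconstruction uses superpolynomially many observations.

The closest results concern \emph{lossy population recovery} \citep{DRWY12,MS13,DOS17,PSW17}. There one estimates the probability of a binary string from samples in which each bit is seen independently with probability $\tau$. \citet{PSW17} show that the optimal rate is $N^{-\frac12\min\{1,\tau/(1-\tau)\}}$, up to logarithms. With $\tau=\rho^2$, this covers a partial order made of disjoint comparisons whose items are observed independently. It does not cover a general partial order, because one missing item may hide up to $n-1$ comparisons at once. Their lower bound does not apply to a statistician who chooses the subsets.

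We take three ideas from that literature: extrapolation by the three-lines argument, the exponential generating function behind Lemma~\ref{lem:pair}, and the pruning scheme of Proposition~\ref{prop:heavy}. Our lower bound hides violations in induced matchings, a device known from monotonicity testing \citep{FLNRRS02}. It also uses the observation of \citet{SCJ16} that a swap of adjacent items is invisible unless both are observed.

The proof of Theorem~\ref{th:lobe} uses the classical recursion for ratios of independence polynomials \citep{SS05,Weitz06}. Invariant sectors for this recursion have been used to locate zeros for graphs of bounded degree \citep{BC18}. Here we need a sharp bound on the modulus, with no restriction on degrees.

\subsection{Outline of the paper}

Section~\ref{sec:setting} defines the setting and Section~\ref{sec:results} states the main results. Section~\ref{sec:estimator} constructs and analyzes the estimator. The inequality on which it relies is proved in Section~\ref{sec:lobe}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:discussion} discusses open questions. Three technical proofs are given in the Appendix.

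\section{Setting for the estimation of a ranking model}
\label{sec:setting}

\subsection{Observation of incomplete rankings}

For $\sigma\in\Sn$ and $A\subset\n$, let $\sigma_{|A}$ be the ranking that $\sigma$ induces on $A$. At step $t=1,\dots,N$, a subset $A_t$ is chosen as a possibly random function of the earlier observations. A ranking $\Sigma^{(t)}$ is then drawn from $p$, independently of $A_t$ and of the past, and one observes $A_t$ and $\Sigma^{(t)}_{|A_t}$. The rule that chooses the subsets is the \emph{design}. It has \emph{length $k$} if $|A_t|\le k$ always.

The setting of \citet{SCJ16} is the case where the $A_t$ are independent and identically distributed. We use two designs of that kind.
\begin{itemize}
\item In the \emph{uniform design}, $A_t$ is a uniformly random subset of size $k$.
\item In the \emph{Bernoulli design} with parameter $\rho\in(0,1]$, each item belongs to $A_t$ independently with probability $\rho$. The value of $\rho$ is known.
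\end{itemize}

\subsection{Minimax risks}

For a strict partial order $\prec$ on $\n$, let $p(\prec)$ be the probability that a ranking drawn from $p$ is a linear extension of $\prec$. We compare ranking models through the norm
\[
\po{p-p'}=\max_{\prec}|p(\prec)-p'(\prec)| .
\]
It controls the probability of every full ranking, of every incomplete ranking with or without ties, and of every choice from a menu. Total variation would be too strong a requirement, since it needs of order $n!$ observations even when these are full rankings.

\begin{definition}[Minimax risks]
We set
\[
\Rone(n,k,N)=\max_{\prec}\,\inf\,\sup_p\,\E|\widehat p(\prec)-p(\prec)|,
\qquad
\Rall(n,k,N)=\inf\,\sup_p\,\E\po{\widehat p-p}.
\]
The suprema are over all ranking models. The infima are over all designs of length $k$ and all estimators. In $\Rone$ the estimator is a number, and both it and the design may depend on $\prec$. In $\Rall$ the estimator is a ranking model.
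\end{definition}

Throughout the article we write
\[
b(\tau)=\frac12\min\Big\{1,\frac{\tau}{1-\tau}\Big\}\quad\text{for }\tau\in[0,1],
\qquad \beta(\rho)=b(\rho^2),
\]
with $b(1)=1/2$. The function $b$ is nondecreasing and $2$-Lipschitz, and $\tau/2\le b(\tau)\le\tau$.

\section{Main results}
\label{sec:results}

\begin{theorem}[Trade-off between length and sample size]
\label{th:main}
There are absolute constants $c,C,n_0>0$ such that the following holds. Let $n\ge n_0$, $2\le k\le n$ and $1\le N\le\exp(n^{1/15})$, and put $\beta=\beta(k/n)$.
\begin{enumerate}
\item With $\varepsilon=N^{-\beta}$,
\[
\frac{c\,\varepsilon}{\log(e/\varepsilon)}\le\Rone(n,k,N)\le C\varepsilon .
\]
\item If $N\ge n^2$, then with $\varepsilon=(n^2/N)^{\beta}$,
\[
\frac{c\,\varepsilon}{\log^2(e/\varepsilon)}\le\Rall(n,k,N)\le C\varepsilon .
\]
\end{enumerate}
The uniform design achieves both upper bounds. If $k\ge n/\sqrt2$, the logarithms can be deleted.
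\end{theorem}

The theorem exhibits two thresholds. Above $k=n/\sqrt2$, incompleteness costs only a constant factor, whereas any smaller fixed fraction changes the exponent. The second threshold concerns polynomial sample sizes. If $N=\lceil n^\gamma\rceil$ with $\gamma>2$ fixed, then
\[
\Rall(n,k,N)\to0\qquad\text{if and only if}\qquad \frac{k}{n/\sqrt{\log n}}\to\infty .
\]
So each observation may cover a vanishing fraction of the catalog, but with shorter rankings some assumption on $p$ is unavoidable. An upper limit on $N$ is needed in Theorem~\ref{th:main}, because $p$ is not identifiable when $k<n$. We have not optimized the exponent $1/15$.

The upper bounds come from the next result, which holds for all $n$ and $N$.

\begin{theorem}[Dimension-free estimation]
\label{th:free}
Consider the Bernoulli design with parameter $\rho$. Let $\mathcal F$ be a nonempty family of partial orders, let $\delta\in(0,1]$, and put $D=2\log(2|\mathcal F|/\delta)$. For every ranking model $p$, the estimator of Definition~\ref{def:estimator} satisfies
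\[
\max_{\prec\,\in\mathcal F}|\widehat p(\prec)-p(\prec)|\le (D/N)^{\beta(\rho)}
\]
with probability at least $1-\delta$. For $\delta=1$, the same bound holds in expectation.
\end{theorem}

For a finite simple graph $G=(V,E)$, define the polynomial
\[
Q_G(z)=\sum_{I\subset V\text{ independent}}z^{|I|}(1-z)^{|V|-|I|}.
\]
For $z\in[0,1]$, it is the probability that no edge survives when each vertex is kept independently with probability $z$. For other values of $z$, the absolute values of its terms can add up to a number that is exponential in $|V|$. The following theorem describes where these terms cancel.

\begin{theorem}[Lemniscate inequality]
\label{th:lobe}
A complex number $z$ satisfies $|Q_G(z)|\le1$ for every finite simple graph $G$ if and only if it belongs to
\[
\Lambda=\{z\in\mathbb C:\ |1-z^2|\le1,\ \re z\ge0\}.
\]
\end{theorem}

The set $\Lambda$ is the right lobe of Bernoulli's lemniscate, together with its interior. Its rightmost point is $\sqrt2$, which explains the first threshold above.

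\section{The estimator}
\label{sec:estimator}

\subsection{The violation graph}

Fix a partial order $\prec$ and a set of comparisons that generates it. The \emph{violation graph} $G_\sigma$ of $\sigma\in\Sn$ has vertex set $\n$ and one edge for each of these comparisons that $\sigma$ reverses. The ranking $\sigma$ extends $\prec$ exactly when $G_\sigma$ has no edge. Hence
\[
p(\prec)=F(1),\qquad\text{where}\quad F(z)=\sum_{\sigma\in\Sn}p(\sigma)\,Q_{G_\sigma}(z).
\]
Observation $t$ determines the subgraph $H_t$ of $G_{\Sigma^{(t)}}$ induced on $A_t$. Under the Bernoulli design,
\begin{equation}
\label{eq:thin}
\E\,Q_{H_t}(\zeta)=F(\rho\zeta)\qquad\text{for all }\zeta\in\mathbb C .
\end{equation}
Indeed, for $\zeta\in[0,1]$, keeping vertices with probability $\rho$ and then with probability $\zeta$ amounts to keeping them with probability $\rho\zeta$. Both sides are polynomials, so the identity extends to $\mathbb C$.

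Let $v$ be a vertex of degree $d$, and let $N[v]$ consist of $v$ and its neighbors. Splitting the independent sets according to whether they contain $v$ gives
\begin{equation}
\label{eq:rec}
Q_G(z)=(1-z)\,Q_{G-v}(z)+z(1-z)^d\,Q_{G-N[v]}(z).
\end{equation}

\begin{example}
If $j$ disjoint comparisons are violated, then $Q_G(z)=(1-z^2)^j$. If $\prec$ says that one item beats the rest of a menu and $d$ items of the menu precede it, then $G$ is a star and $Q_G(z)=1-z+z(1-z)^d$.
\end{example}

\subsection{Overcoming the statistical challenge}

By \eqref{eq:thin} and Theorem~\ref{th:lobe}, $F$ has a bounded unbiased estimator at every point of $\rho\Lambda$. If $\rho\ge1/\sqrt2$, this set contains $1$. Otherwise we extrapolate, using the fact that $|F|\le1$ on all of $\Lambda$. This is where the nonnegativity of $p$ is used.

Put $a=\rho^{-2}-1$ and $z(s)=\sqrt{2/(1+s)}$, with the principal square root. Since $1-z(s)^2=(s-1)/(s+1)$, we have $z(s)\in\Lambda$ whenever $\re s\ge0$. Moreover $z(1)=1$, and
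\begin{equation}
\label{eq:shift}
z(s)/\rho=z\big(\rho^2(s-a)\big)\in\Lambda\qquad\text{whenever }\re s\ge a .
\end{equation}
When $a>1$, consider the harmonic measure of the strip $\{0<\re s<a\}$ seen from the point $1$. It gives mass $1/a$ to the line $\re s=a$. Conditioned on this line, it is the law of $S=a+iY$, where $Y$ has density
\[
y\mapsto\frac{\sin(\pi/a)}{2\,(\cosh(\pi y/a)+\cos(\pi/a))}.
\]

\begin{definition}[Estimator]
\label{def:estimator}
If $a\le1$, set
\[
\widehat p(\prec)=\frac1N\sum_{t=1}^NQ_{H_t}(1/\rho).
\]
If $a>1$, put $L=\frac1{2a}\log(N/D)$, draw independent copies $S_1,\dots,S_N$ of $S$, and set
\[
\widehat p(\prec)=\frac1N\sum_{t=1}^N\frac1a\re\Big[e^{L(S_t-1)}\,Q_{H_t}\big(z(S_t)/\rho\big)\Big].
\]
\end{definition}

\begin{proof}[Proof of Theorem~\ref{th:free}]
Consider $|\mathcal F|$ averages, each of $N$ independent variables with values in $[-B,B]$. By Hoeffding's inequality, their largest deviation from their means is at most $B\sqrt{D/N}$ with probability at least $1-\delta$. For $\delta=1$, this bound holds in expectation, by the maximal inequality for sub-Gaussian variables.

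If $a\le1$, then $1/\rho\in\Lambda$. The summands are bounded by $1$ and have mean $F(1)$, which proves the claim with $\beta(\rho)=1/2$.

Let $a>1$, so that $\beta(\rho)=1/(2a)$. The function $s\mapsto e^{L(s-1)}F(z(s))$ is analytic on a neighborhood of the closed strip and bounded on the strip. Its value $p(\prec)$ at $s=1$ is therefore its integral against harmonic measure. By \eqref{eq:thin}, the real part of the contribution of the line $\re s=a$ is $\E\,\widehat p(\prec)$. On the line $\re s=0$, the function has modulus at most $e^{-L}$, by Theorem~\ref{th:lobe}. The bias is thus at most $(1-1/a)e^{-L}$.

By \eqref{eq:shift} and Theorem~\ref{th:lobe}, the summands are bounded by $B=e^{L(a-1)}/a$. Since $e^{La}=\sqrt{N/D}$, the total error is at most
\[
(1-1/a)e^{-L}+B\sqrt{D/N}=e^{-L}=(D/N)^{1/(2a)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
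Put $\rho=k/n$ and $\rho'=\rho-n^{-1/3}$. The function $\beta$ is $4$-Lipschitz, and $N^{4n^{-1/3}}\le e^4$. If $\rho'\le0$, then $\varepsilon\ge e^{-4}$ and there is nothing to prove.

Otherwise, use the uniform design. For each $t$, draw $K_t$ from the binomial law $\mathrm{Bin}(n,\rho')$, and keep a uniformly random subset of $A_t$ of size $\min\{K_t,k\}$. The resulting data can be coupled with data from the Bernoulli design with parameter $\rho'$, so that they agree unless some $K_t$ exceeds $k$. By Hoeffding's inequality, this has probability at most $Ne^{-2n^{1/3}}\le1/N\le\varepsilon$.

For part 1, apply Theorem~\ref{th:free} with $|\mathcal F|=1$ and $\delta=1$, and clip the estimate to $[0,1]$. For part 2, let $\mathcal F$ contain all partial orders. Then $|\mathcal F|\le3^{\binom n2}$, so $D\le2n^2$. Output a ranking model $p'$ that minimizes $\max_\prec|p'(\prec)-\widehat p(\prec)|$. This at most doubles the error. In both parts, replacing $\beta(\rho')$ by $\beta(\rho)$ costs a factor at most $e^4$.
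\end{proof}

\subsection{Overcoming the computational challenge}

In this subsection we use the Bernoulli design and count arithmetic operations. A ranking of a subset is generated by the comparisons between its consecutive items. Its violation graph is then a union of paths, so \eqref{eq:rec} evaluates $Q_{H_t}$ in $O(n)$ operations.

\begin{proposition}[Recovery of the frequent rankings]
\label{prop:heavy}
Let $\varepsilon,\delta\in(0,1)$ and
\[
N\ge2\,(4/\varepsilon)^{1/\beta(\rho)}\log\frac{8n^2}{\varepsilon\delta}.
\]
With probability at least $1-\delta$, one can compute in $O(n^3N/\varepsilon)$ operations a function $\widehat p$, supported on at most $4/\varepsilon$ rankings from the support of $p$, such that $\max_\sigma|\widehat p(\sigma)-p(\sigma)|\le\varepsilon$.
\end{proposition}

\begin{proof}
Start with the only ranking of $\set1$. Given a list of rankings of $\set j$, insert item $j+1$ in every possible way. Estimate the probability of each resulting ranking, and keep those whose estimate is at least $\varepsilon/2$. Output the last list with its estimates.

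Let $\mathcal F$ consist of the rankings of $\set{j+1}$, for $1\le j<n$, whose restriction to $\set j$ has true probability at least $\varepsilon/4$. This family does not depend on the data and has at most $4n^2/\varepsilon$ members. Run the estimator with $D=2\log(8n^2/(\varepsilon\delta))$. By the proof of Theorem~\ref{th:free}, with probability at least $1-\delta$ all the estimates on $\mathcal F$ have error at most $\varepsilon/4$.

On this event, induction on $j$ shows that every examined ranking lies in $\mathcal F$ and that every kept ranking has probability at least $\varepsilon/4$. A discarded ranking has probability less than $3\varepsilon/4$, and so have all its extensions.
\end{proof}

In particular, for fixed $\rho$, any mixture of $m$ rankings can be recovered to $\ell^1$ error $\varepsilon$ in time polynomial in $n$, $m$ and $1/\varepsilon$. No separation between its components is needed. General partial orders require a further argument, because their violation graphs can be complicated.

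\begin{proposition}[Arbitrary partial orders]
\label{prop:poly}
Fix $\rho$ and $0<\beta'<\beta(\rho)$. There is an estimator that satisfies Theorem~\ref{th:free} with the bound $3(D/N)^{\beta'}$ and can be evaluated at any partial order in time polynomial in $n$ and $N$.
\end{proposition}

\begin{proof}
We may assume that $N\ge D$. Choose $a'>\max\{1,a\}$ and $\eta>0$ with $(1-\eta a'^2)/(2a')\ge\beta'$. In the second formula of Definition~\ref{def:estimator}, use $a'$ in place of $a$, including in $L$ and in the law of $S$. Replace the weight $e^{L(s-1)}$ by
\[
g(s)=\exp\big(L(s-1)+\eta L(s-1)^2\big).
\]
Put $\varepsilon=e^{-L(1-\eta a'^2)}\le(D/N)^{\beta'}$. Then
\[
|g(iy)|\le\varepsilon,\qquad |g(a'+iy)|\le\varepsilon\,e^{L(a'-\eta y^2)}\le\varepsilon\sqrt{N/D}.
\]
The proof of Theorem~\ref{th:free} therefore gives the error bound $\varepsilon$. Dropping the summands with $(\im S_t)^2>a'/\eta$ changes the estimate by at most $\varepsilon$. So does computing each remaining value $Q_{H_t}(\zeta)$, where $\zeta=z(S_t)/\rho$, only to accuracy $N^{-1/2}$.

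For these remaining values, \eqref{eq:shift} and $a'>a$ show that $u=1-\zeta^2$ lies in a fixed compact subset of the open unit disk. By Theorem~\ref{th:lobe} and Cauchy's estimate, the Taylor coefficients of $u\mapsto Q_{H_t}(\sqrt{1-u})$ at $0$ have modulus at most $1$. Hence the first $J=O(\log 2N)$ of them suffice. They are determined by $Q_{H_t}(z)$ modulo $(1-z)^J$.

To compute this remainder, apply \eqref{eq:rec} repeatedly at a vertex of positive degree, and return $1$ for a graph without edges. Both terms of \eqref{eq:rec} then contain a factor $1-z$, so the recursion can be stopped at depth $J$. It has at most $2^J$ leaves, which is polynomial in $N$.
\end{proof}

We make no claim of efficiency for the projection on the set of ranking models that is used in part 2 of Theorem~\ref{th:main}.

\section{The lemniscate inequality}
\label{sec:lobe}

We now prove Theorem~\ref{th:lobe}. The condition $z\in\Lambda$ is necessary. A single edge forces $|1-z^2|\le1$, and if $\re z<0$, then the values $1-z+z(1-z)^d$ given by stars are unbounded.

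For sufficiency, note that $\Lambda=\{re^{i\theta}:|\theta|\le\pi/4,\ 0\le r\le\sqrt{2\cos2\theta}\}$. By the maximum principle, complex conjugation and $Q_G(0)=1$, it is enough to treat
\[
z=re^{i\theta},\qquad 0\le\theta<\pi/4,\qquad r^2=2\cos2\theta .
\]
We fix such a point and write $q=1-z$. If the graph has a vertex of large degree, the triangle inequality in \eqref{eq:rec} will suffice. Otherwise we shall control the arguments of the relevant ratios and show that adding an edge cannot increase $|Q_G(z)|$. The first lemma ensures that these two cases cover all graphs. It is a short computation, given in Appendix~\ref{app:numeric}.

\begin{lemma}
\label{lem:numeric}
Let $d\ge2$ be an integer such that $|q|+r|q|^d>1$. Then $r<\cos\theta$, and the angle $\alpha=-\arg q$ satisfies $0<d\alpha\le\theta$.
\end{lemma}

Put $\lambda=z/q$ and $Z_G=\sum_{I\text{ independent}}\lambda^{|I|}$, so that $Q_G(z)=q^{|V|}Z_G$. For a vertex $v$, define
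\[
R_{G,v}=\frac{\lambda Z_{G-N[v]}}{Z_{G-v}},\qquad
m_{G,v}=\frac{\lambda Z_{G-N[v]}}{Z_G}=\frac{R_{G,v}}{1+R_{G,v}} .
\]

\begin{lemma}[Invariant sector]
\label{lem:sector}
Let $d$ and $\alpha$ be as in Lemma~\ref{lem:numeric}. Every graph $G$ of maximum degree at most $d$ satisfies $Z_G\ne0$ and, for each vertex $v$,
\[
\alpha\le\arg R_{G,v}\le\theta+\alpha,\qquad |m_{G,v}|\le r,\qquad 0\le\arg m_{G,v}\le\theta .
\]
\end{lemma}

\begin{proof}
We use induction on the number of vertices. The graph with no vertex has $Z_G=1$.

Let $u_1,\dots,u_j$ be the neighbors of $v$, where $0\le j\le d$. Let $R_i$ and $m_i$ be the two ratios at $u_i$ in the graph $G_i=G-\{v,u_1,\dots,u_{i-1}\}$. Since $Z_{G_i}=(1+R_i)Z_{G_{i+1}}$, we have
\[
R_{G,v}=\lambda/W,\qquad\text{where}\quad W=\prod_{i=1}^j(1+R_i).
\]
For $0\le s\le r$ and $0\le\varphi\le\theta$, the argument of $(1-se^{i\varphi})^{-1}$ is
\[
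\arctan\frac{s\sin\varphi}{1-s\cos\varphi}.
\]
It is nondecreasing in $s$, and also in $\varphi$ because $s<\cos\varphi$. At $(s,\varphi)=(r,\theta)$ it equals $\alpha$. By the induction hypothesis, each factor $1+R_i=(1-m_i)^{-1}$ thus has argument in $[0,\alpha]$.

Since $\arg\lambda=\theta+\alpha$ and $d\alpha\le\theta$, we obtain $\arg R_{G,v}\in[\alpha,\theta+\alpha]$. In particular $\im R_{G,v}>0$. Hence $Z_G=(1+R_{G,v})Z_{G-v}\neq0$ and $\im m_{G,v}>0$.

Next, expanding $W-1$ as a telescoping sum gives
\[
\frac{z}{m_{G,v}}=z+qW=1+q(W-1)=1+\sum_{i=1}^j qR_i\prod_{l<i}(1+R_l).
\]
By the induction hypothesis, $\arg(qR_i)\in[0,\theta]$. Each term of the sum therefore has argument in $[0,\theta+(d-1)\alpha]\subset[0,\pi/2]$. So $z/m_{G,v}$ has real part at least $1$ and nonnegative imaginary part. It follows that $|m_{G,v}|\le r$ and $\arg m_{G,v}\in(\theta-\pi/2,\theta]$. As $\im m_{G,v}>0$, this argument is positive.
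\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:lobe}]
We show that $|Q_G(z)|\le1$ by induction on the number of vertices. Let $d$ be the maximum degree of $G$. If $d\le1$, then $Q_G(z)$ is a power of $1-z^2$ and has modulus $1$. If $d\ge2$ and $|q|+r|q|^d\le1$, apply \eqref{eq:rec} at a vertex of degree $d$ and use the induction hypothesis.

In the remaining case, Lemma~\ref{lem:sector} applies to $G$ and to all its subgraphs. Let $G'$ be obtained from $G$ by deleting an edge $uv$. The independent sets of $G$ are those of $G'$ that do not contain both $u$ and $v$. Taking neighborhoods in $G'$, we get
\[
Z_G=Z_{G'}-\lambda^2Z_{G'-N[u]-N[v]}=(1-w)\,Z_{G'},\qquad w=m_{G',u}\;m_{G'-N[u],v}.
\]
By Lemma~\ref{lem:sector}, $0\le\arg w\le2\theta$ and
\[
|w|\le r^2=2\cos2\theta\le2\cos(\arg w).
\]
This means that $|1-w|\le1$, so $|Q_G(z)|\le|Q_{G'}(z)|$. Deleting the edges one at a time leads to a graph without edges, whose polynomial is $1$.
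\end{proof}

\section{Lower bounds for all observation designs}
\label{sec:lower}

\subsection{Two ingredients}

The hard ranking models contain a random number $J$ of swaps of adjacent items, and the quantity to estimate is the probability that $J=0$. For a law $\mu$ on $\{0,1,2,\dots\}$, let $\mu_\tau$ be the law of $\mathrm{Bin}(J,\tau)$ when $J\sim\mu$. The first lemma is a version of the construction of \citet{PSW17} with constants that are uniform in $\tau$. It is proved in Appendix~\ref{app:pair}.

\begin{lemma}
\label{lem:pair}
For all $\tau\in(0,1]$ and $M\ge1$, there are laws $\mu^+$ and $\mu^-$ such that $\mathrm{KL}(\mu^+_\tau\Vert\mu^-_\tau)\le1/(2M)$ and
\[
\Delta:=\mu^+(0)-\mu^-(0)\ge\frac{M^{-b(\tau)}}{120\,(2+b(\tau)\log M)} .
\]
If $\tau>1/2$, one can take $\Delta=1/(4\sqrt M)$.
\end{lemma}

If the pairs that can be swapped were fixed, the statistician could choose subsets made of whole pairs and see more than a fraction $\rho^2$ of them. We prevent this by drawing new pairs for each individual, among the edges of a graph in which no large set of vertices is unusually dense. Edges $l_1r_1,\dots,l_dr_d$ of a bipartite graph form an \emph{induced matching} if $l_i$ and $r_j$ are not adjacent for any $i\ne j$. Such edges are in particular disjoint. The next lemma is proved in Appendix~\ref{app:graph}.

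\begin{lemma}
\label{lem:graph}
Let $n$ be large, let $n/4\le h\le n/2$ be an integer, and put $\eta=n^{-1/15}$. There are a bipartite graph $\Gamma$ with $h$ vertices on each side, an integer $d\ge1$ and a random induced matching $(l_ir_i)_{i\le d}$ of $\Gamma$ with the following property. For every $k$ and every set $A$ of at most $k$ vertices, the set $I=\{i:l_i,r_i\in A\}$ satisfies
\[
\mathbb P\Big[\frac{|I|}{d}>\Big(\frac{k}{2h}\Big)^2+2\eta\Big]\le\frac18\exp(-n^{1/15}).
\]
\end{lemma}

\subsection{Proof of the lower bounds in Theorem~\ref{th:main}}

Put $\rho=k/n$ and $L_0=\log(e/\varepsilon)$, so that $1\le L_0\le1+n^{1/15}$. Take $m=1$ for part 1 and $m=\lfloor n/(8L_0)\rfloor$ for part 2. Set
\[
h=\lfloor n/2\rfloor-m,\qquad \tau=\min\{1,(k/(2h))^2+2\eta\},\qquad M=N/m^2\ge1 .
\]
Let $\mu^\pm$, $\Delta$ and $\Gamma$ be given by the two lemmas.

\medskip\noindent{\bf The ranking models.}
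Split the items into two sets $U,V$ of size $m$, the left and right sides of $\Gamma$, and possibly one extra item, which is always ranked last. For $\omega\in\{+,-\}^{U\times V}$, let $p_\omega$ be the law of the following ranking. Items whose order is not specified are listed in increasing order.
\begin{enumerate}
\item Draw a uniform \emph{label} $(u,v)\in U\times V$. List $U\setminus\{u\}$, then $v$, then $u$, then $V\setminus\{v\}$.
\item Draw the matching $(l_ir_i)_{i\le d}$ and, independently, $J\sim\mu^{\omega(u,v)}$. Throw $J$ balls independently and uniformly into $d$ boxes. Let block $i$ be $r_il_i$ if box $i$ is occupied, and $l_ir_i$ otherwise.
\item Continue the list with the unmatched left vertices, then blocks $1,\dots,d$, then the unmatched right vertices.
\end{enumerate}
For $T\subset U\times V$, let $\prec_T$ require that $l$ precede $r$ for every edge $lr$ of $\Gamma$, and that $u$ precede $v$ for every $(u,v)\in(U\times V)\setminus T$. This is a partial order. The label is the only pair of $U\times V$ that the ranking reverses. Since the matching is induced, the only edges of $\Gamma$ that it reverses are those of the occupied boxes. Therefore
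\begin{equation}
\label{eq:value}
p_\omega(\prec_T)=\frac1{m^2}\sum_{(u,v)\in T}\mu^{\omega(u,v)}(0).
\end{equation}
Let $d_H$ denote Hamming distance. Taking for $T$ the larger of the sets $\{\omega=+,\,\omega'=-\}$ and $\{\omega=-,\,\omega'=+\}$ gives
\begin{equation}
\label{eq:sep}
\po{p_\omega-p_{\omega'}}\ge\frac{\Delta}{2m^2}\,d_H(\omega,\omega').
\end{equation}

\medskip\noindent{\bf Reduction to a nonadaptive experiment.}
In an auxiliary experiment, one receives $N$ independent observations. Each consists of a uniform label $(u,v)$ and a number $Y\sim\mu_\tau^{\omega(u,v)}$. We claim that these data suffice to simulate any design of length $k$, except on an event of probability at most $1/8$.

When the design asks for the subset $A_t$, draw a matching and compute $I=\{i:l_i,r_i\in A_t\}$. Abort if $|I|>\tau d$. Otherwise take the $t$-th auxiliary observation, keep each of $Y$ balls with probability $|I|/(\tau d)$, and throw the kept balls uniformly into the boxes of $I$. Their number is distributed as $\mathrm{Bin}(J,|I|/d)$. So the boxes of $I$ are occupied with the same law as under $p_\omega$.

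The two items of a block are adjacent, so their order affects the ranking induced on $A_t$ only if both belong to $A_t$. The label, the matching and the boxes of $I$ therefore determine the observation. The simulated and the true data can thus be coupled to agree until the first abort. By Lemma~\ref{lem:graph}, applied conditionally on the past, an abort occurs with probability at most $\frac N8\exp(-n^{1/15})\le1/8$.

\medskip\noindent{\bf Assouad's argument.}
Draw $\omega$ uniformly. If two sign vectors differ in one coordinate, the laws of the auxiliary data have divergence at most $(N/m^2)/(2M)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence any guess of a given coordinate of $\omega$ from the auxiliary data is wrong with probability at least $1/4$. By the simulation, any guess from the true data is wrong with probability at least $1/8$.

In part 1 there is a single coordinate. By \eqref{eq:value}, the two possible values of $p_\omega(\prec_{U\times V})$ differ by $\Delta$. Guessing the one nearest to the estimate shows that $\Rone\ge\Delta/16$. In part 2, let $\widehat\omega$ minimize $\po{\widehat p-p_{\widehat\omega}}$. By the triangle inequality and \eqref{eq:sep},
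\[
\E\po{\widehat p-p_\omega}\ge\frac{\Delta}{4m^2}\,\E\,d_H(\widehat\omega,\omega)\ge\frac{\Delta}{32}.
\]

\medskip\noindent{\bf The size of $\Delta$.}
For large $n$ we have $2h\ge n(1-1/(2L_0))$. Since $(1-y)^{-2}\le1+6y$ on $[0,1/2]$, it follows that $\tau\le\rho^2(1+3/L_0)+2\eta$. The properties of $b$ then give
\[
b(\tau)\le\beta+6\rho^2/L_0+4\eta\le\beta\,(1+12/L_0)+4\eta .
\]
Let $x=N$ in part 1 and $x=N/n^2$ in part 2. Then $\beta\log x=L_0-1$ and $\eta\log x\le1$, so $b(\tau)\log x\le L_0+15$.

In part 1 we have $M=x$, and Lemma~\ref{lem:pair} gives $\Delta\ge c'\varepsilon/L_0$ for an absolute constant $c'>0$. In part 2 we have $M\le(16L_0)^2x$. As $b\le1/2$, this yields $b(\tau)\log M\le L_0+15+\log(16L_0)$, and so $\Delta\ge c'\varepsilon/L_0^2$.

Finally, suppose that $k\ge n/\sqrt2$. Run the same argument with $\tau=1$, and with $m=\lfloor n/8\rfloor$ in part 2. The simulation never aborts, and $\Delta=m/(4\sqrt N)$ has the order of $\varepsilon$. \qed

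\begin{remark}[Full rankings]
Under the Bernoulli design, one can use the fixed blocks $\{2i-1,2i\}$, with $d=\lfloor n/2\rfloor$ and no label. Then $|I|\sim\mathrm{Bin}(d,\rho^2)$, and Hoeffding's inequality replaces Lemma~\ref{lem:graph}. In the same range of $n$ and $N$, the lower bound of part 1 thus holds for the probability of the single ranking $12\dots n$. So the exponent $1/\beta(\rho)$ in Proposition~\ref{prop:heavy} cannot be lowered.
\end{remark}

\section{Discussion and future directions}
\label{sec:discussion}

\noindent{\bf Other designs and other data.}
Theorem~\ref{th:free} extends to any known design that can be reduced to a Bernoulli design by discarding items. An example is independent inclusion with unequal probabilities, all at least $\rho$. The proof also uses nothing about rankings beyond the violation graph. It therefore applies to any conjunction of constraints on pairs of coordinates of a random vector, when the coordinates are missing independently of each other and of the vector.

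\medskip\noindent{\bf Rules on more than two items.}
\citet{SCJ16} also mention rules such as ``if $a$ precedes $b$, then $c$ precedes $d$''. A conjunction of rules on at most $w$ items each leads to a violation hypergraph $H$, with a polynomial $Q_H$ defined as before. Revealing the vertices of a hyperedge $e$ until the first absent one gives $Q_H=\sum_{i=1}^{|e|}z^{i-1}(1-z)Q_{H_i}$, for hypergraphs $H_i$ on fewer vertices. By induction, $|Q_H(z)|\le1$ for $1\le z\le2^{1/w}$. The rate $N^{-1/2}$ thus holds when $\rho^w\ge1/2$. For $w\ge3$, we do not know whether $|Q_H|\le1$ on the whole lobe of $\{|1-z^w|\le1\}$ that contains $1$. This would give the exponent $b(\rho^w)$ for all $\rho$.

\medskip\noindent{\bf Remaining gaps.}
Theorem~\ref{th:main} leaves open the exact logarithmic factor when $k<n/\sqrt2$. It also leaves open the behavior of the risk for larger $N$, where it must level off at a value set by the lack of identifiability.

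\section{Conclusion}

Incomplete rankings of length $k$ identify only a small part of the linear space in which a ranking model lives, unless $k$ is very close to $n$. When they are long enough, they nevertheless determine the probabilities of all partial orders to high accuracy. In the range of sample sizes considered here, the cost of incompleteness is described by the single exponent $\beta(k/n)$. Uniformly random subsets achieve this exponent and no design improves on it.

\appendix

\section{Proof of Lemma~\ref{lem:numeric}}
\label{app:numeric}

Put $\kappa=|q|$. Since $|1-z||1+z|=1$ and $\re z>0$, we have $|1+z|=1/\kappa$ and $\kappa<1$. The parallelogram law gives $\kappa^2+\kappa^{-2}=2+2r^2$, that is,
\[
r=(\kappa^{-1}-\kappa)/\sqrt2 .
\]
The hypothesis of the lemma therefore reads
\begin{equation}
\label{eq:kappa}
\kappa^d>\frac{1-\kappa}{r}=\frac{\sqrt2\,\kappa}{1+\kappa}.
\end{equation}
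As $d\ge2$, this implies $\kappa(1+\kappa)>\sqrt2$, so $\kappa>0.79$. Hence $r<0.34<\cos\theta$. Also $\cos2\theta=r^2/2<0.06<\cos(3/2)$, so $\theta>3/4$.

Put $x=\log(1/\kappa)$, so that $0<x<0.24$. By \eqref{eq:kappa}, $e^{-dx}>\sqrt2\cdot0.79/1.79>0.62>e^{-1/2}$, so $dx<1/2$. The number $q$ has positive real part and negative imaginary part, so $\alpha\in(0,\pi/2)$. Moreover,
\[
\sin\alpha=\frac{r\sin\theta}{\kappa}\le\frac{r}{\sqrt2\,\kappa}=\frac{e^{2x}-1}{2}\le1.3\,x<0.32,
\]
where the bound $1.3\,x$ follows from convexity on $[0,0.24]$. Thus $\cos\alpha>0.94$ and $\alpha\le\tan\alpha<1.4\,x$. We conclude that $d\alpha<0.7<\theta$. \qed

\section{Proof of Lemma~\ref{lem:pair}}
\label{app:pair}

We bound the $\chi^2$ divergence, which dominates the Kullback--Leibler divergence. If $\tau>1/2$, take laws on $\{0,1\}$ with $\mu^\pm(0)=\frac12\pm\frac1{8\sqrt M}$. Their $\chi^2$ divergence is at most $1/(2M)$, and thinning cannot increase it.

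Let $\tau\le1/2$. Put
\[
a=\frac1\tau-1=\frac1{2b(\tau)}\ge1,\qquad L=2+b(\tau)\log M,\qquad \gamma=\tau/L .
\]
For $y>0$, let $\psi_y(u)=1/(1+y-u)$. On the disk $|u|<1+y$ we have $\re\psi_y(u)\ge1/(2(1+y))$. Thinning acts on generating functions by the substitution $u\mapsto1-\tau+\tau u$, which turns $\psi_\gamma$ into $\tau^{-1}\psi_{1/L}$. Define
\[
f(u)=\sum_{j\ge0}f_ju^j=(1-u)^2\exp\big(L-2L\psi_\gamma(u)\big).
\]
The coefficients $f_j$ are real, they sum to $f(1)=0$, and $f_0\ge e^{-L}$.

On the closed unit disk, the exponential factor has modulus at most $e^{L\gamma}\le\sqrt e$, and $|(1-u)\psi_\gamma(u)|\le1$. Since $\psi_\gamma'=\psi_\gamma^2$, we get $|f'|\le\sqrt e\,(4+2L)$ there. The Cauchy--Schwarz inequality and Parseval's identity give
\[
\Vert f\Vert_1:=\sum_j|f_j|\le|f_0|+\frac{\pi}{\sqrt6}\max_{|u|=1}|f'(u)|\le15L .
\]
Let $g$ be the geometric law with generating function $\gamma\psi_\gamma$, and set
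\[
\mu^\pm(j)=\Big(1-\frac{\Vert f\Vert_1}{30L}\Big)g(j)+\frac{|f_j|\pm f_j}{30L}.
\]
These are probability laws, and $\mu^\pm\ge g/2$. Their masses at $0$ differ by $f_0/(15L)\ge M^{-b(\tau)}/(120L)$, as required.

The thinned law $g_\tau$ has generating function $L^{-1}\psi_{1/L}$, so $g_\tau(j)=(L+1)^{-1}(1+1/L)^{-j}$. The thinned version of $f$ is
\[
\tilde f(u)=\tau^2(1-u)^2\exp\big(L-2L\tau^{-1}\psi_{1/L}(u)\big).
\]
On the disk $|u|<1+1/L$, it satisfies
\[
|\tilde f(u)|\le9\tau^2e^{L-(L-1)/\tau}=9e\,\tau^2e^{-(L-1)a}\le7e^{-(L-1)a}.
\]
Cauchy's estimate gives $|\tilde f_j|\le14L\,e^{-(L-1)a}g_\tau(j)$. Therefore
\[
|\mu^+_\tau(j)-\mu^-_\tau(j)|=\frac{|\tilde f_j|}{15L}\le e^{-(L-1)a}g_\tau(j).
\]
Since $\mu^-_\tau\ge g_\tau/2$, the $\chi^2$ divergence is at most $2e^{-2(L-1)a}=2e^{-2a}/M\le1/(2M)$. \qed

\section{Proof of Lemma~\ref{lem:graph}}
\label{app:graph}

Include each of the $h^2$ possible edges independently with probability $h^{-1/2}$. For sets $X$ and $X'$ of left and right vertices, let $e(X,X')$ be the number of edges between them. By Bernstein's inequality, the bound
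\[
\big|e(X,X')-h^{-1/2}|X||X'|\big|\le3h^{5/4}
\]
fails with probability at most $2e^{-9h/4}$. There are $4^h$ pairs $(X,X')$. Together with Chernoff's bound for the degrees, this shows that for large $h$ some graph $\Gamma$ satisfies all these inequalities and has maximum degree at most $2\sqrt h$.

This graph has at least $h^{3/2}-3h^{5/4}\ge h^{3/2}/2$ edges. A set $A$ of at most $k$ vertices, with left part $X$ and right part $X'$, has $|X||X'|\le k^2/4$. A uniformly random edge thus lies inside $A$ with probability at most $(k/(2h))^2+12h^{-1/4}$. For large $n$, this is at most $(k/(2h))^2+\eta$.

Draw $d=\lfloor h^{1/4}/4\rfloor$ independent uniform edges $l_ir_i$. At most $4h$ edges have their right end adjacent to a given left vertex. So for $i\ne j$, the vertices $l_i$ and $r_j$ are adjacent with probability at most $8h^{-1/2}$. The $d$ edges therefore form an induced matching with probability at least $1-8d^2h^{-1/2}\ge1/2$. Define the random matching by conditioning on this event.

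Conditioning at most doubles probabilities. By Hoeffding's inequality, the probability in the statement is therefore at most $2\exp(-2\eta^2d)$. Since $\eta^2d$ has order $n^{7/60}$, this is at most $\frac18\exp(-n^{1/15})$ for large $n$. \qed

\end{document}
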